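# Locating Stops Along Several Straight Lines—The Complexity of the Euclidean Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bicriteria stop location problem asks for few stops on a given network that cover much demand. It is NP-hard, and polynomial algorithms for straight tracks have been limited to one line and to special pairs of lines. We consider Euclidean distances and networks contained in $m$ straight lines. If all demand points have the same covering radius, we find all efficient solutions of an instance of size $n$ in time $n^{O(m^3)}$, whatever the angles and distances between the lines. For individual radii we prove a dichotomy. On a fixed finite set of rational lines the problem is solvable in time $n^{O(m)}$ if the lines are all parallel or all pass through one point, and it is NP-hard otherwise. Thus two lines are always tractable, while three segments can be hard. Under the Exponential Time Hypothesis the exponent cannot be $o(m)$, even for a common radius and disjoint segments on parallel lines.

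**Keywords:** stop location, bicriteria optimization, covering by disks, dynamic programming, computational complexity

## Introduction

A new stop in a bus or railway network attracts the customers who live near it, but it costs money and delays the passengers on board. A planner therefore wants to know, for every $k$, how much demand can be covered by $k$ stops placed anywhere along the tracks. This is the bicriteria stop location problem of Schöbel (2005). Already its extreme case, covering all demand with as few stops as possible, is NP-hard (Schöbel et al., 2002).

The known tractable cases are close to one-dimensional. Kranakis et al. (2003) treat one straight track and a special case of two parallel tracks. Schöbel (2005) finds all efficient solutions along a polygonal line, provided that each demand point is reached from one connected piece of it. This condition fails where tracks cross, branch or run side by side. Mammana, Mecke, and Wagner (2004) give a polynomial algorithm for two intersecting lines whose angle is sufficiently large.

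The same boundary has been reached for the $k$-center problem with centers on given lines. Bhattacharya et al. (2015) solve the weighted problem on two parallel lines and the unweighted problem on two perpendicular lines. They leave open the weighted problem on two perpendicular lines and the case of more than two lines. For an unbounded number of parallel lines, covering is NP-hard (Liu and Lu, 2014).

In this paper we determine, for Euclidean distances, what happens on any fixed number of lines. We use the following notation. The network has a set $E$ of straight edges, and $\mathcal T\subseteq\mathbb R^2$ is their union. It *lies on* a set $\mathcal L$ of $m$ lines if $\mathcal T$ is contained in their union. Each point $d$ of a finite demand set $\mathcal D$ has a weight $w_d\ge0$ and a radius $r_d>0$, and $B_d$ is the closed disk of radius $r_d$ about $d$. A *common radius* $r_d=r$ is the classical case. *Individual radii* arise in Schöbel's model when the norms of the demand points are multiples of the Euclidean norm. For $S\subseteq\mathcal T$ let

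$$f_{\rm cover}(S)=\sum_{d:\;B_d\cap S\neq\emptyset}w_d .$$

**(BSL)** Find $S\subseteq\mathcal T$ minimizing $|S|$ and maximizing $f_{\rm cover}(S)$.

**(CSL)** Given $k$, decide whether some $S\subseteq\mathcal T$ with $|S|\le k$ meets every disk $B_d$.

Let ${\rm OPT}(k)=\max\{f_{\rm cover}(S):|S|\le k\}$. The efficient points are the pairs $(k,{\rm OPT}(k))$ with $k=0$ or ${\rm OPT}(k)>{\rm OPT}(k-1)$. To *solve* (BSL) means to find all of them, with a set of stops for each. With unit weights this also solves (CSL).

Put $n=|\mathcal D|+|E|$, and call $\mathcal L$ a *pencil* if its lines are all parallel or have a common point. Our results are as follows.

- For a common radius, (BSL) on $m$ arbitrary lines is solvable in time $n^{O(m^3)}$ (Theorem 3). The lines are part of the input.
- For individual radii, (BSL) on a pencil is solvable in time $n^{O(m)}$ (Theorem 2). On every other fixed finite set of rational lines, even (CSL) is NP-hard (Theorem 6).
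- Under the Exponential Time Hypothesis (ETH), (CSL) cannot be solved in time $f(m)n^{o(m)}$, even for a common radius and disjoint segments on $m$ parallel lines (Theorem 5).

We count arithmetic operations, square roots and comparisons. For rational data our algorithms handle only algebraic numbers of bounded degree and polynomial bit size, so they are also polynomial in the bit model for fixed $m$. We rely on one known fact.

**Theorem 1 (Schöbel, 2005).** Let the set $\mathcal S$ of *candidates* consist of the endpoints of all edges $e$ and of all nonempty intervals $e\cap B_d$. For every $k$, the value ${\rm OPT}(k)$ is attained by a subset of $\mathcal S$.

Note that $|\mathcal S|=O(n^2)$. Section 1 gives a dynamic program that moves along several lines at once. It is applied to pencils in Section 2 and to arbitrary lines in Section 3. Sections 4 and 5 contain the hardness results, and Section 6 concludes.

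## 1. Sweeps and dynamic programming

Let $\ell_1,\dots,\ell_m$ be lines or half-lines whose union contains $\mathcal T$. We call $C_i(d)=\ell_i\cap B_d$ the *chord* of $d$ on $\ell_i$. A *sweep* consists of

- an interval $J\subseteq\mathbb R$ and homeomorphisms $p_i:J\to\ell_i$, the *pointers*,
- a time $t_d\in J$ for each demand point, and
- finite sets $A_i\subseteq\ell_i$ of *anchors*,

such that every nonempty chord $C_i(d)$ contains $p_i(t_d)$ or a point of $A_i$. We write $\alpha=\sum_i|A_i|$.

Assign each candidate $s$ to one $\ell_i$ containing it, and call $p_i^{-1}(s)$ its time. This partitions $\mathcal S$ into $\mathcal S_1,\dots,\mathcal S_m$. For $S\subseteq\mathcal S$, let $N_i(S,t)$ consist of the last point of $S\cap\mathcal S_i$ with time at most $t$ and the first one with time greater than $t$, as far as they exist. Since chords are intervals,

$$\text{if } C_i(d) \text{ contains } p_i(t) \text{ and meets } S\cap\mathcal S_i,\text{ then it meets } N_i(S,t).\tag{1}$$

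For $F,S\subseteq\mathcal S$, let $g_F(S)$ be the total weight of those $d$ for which $B_d$ meets $F\cup\bigcup_iN_i(S,t_d)$. Clearly

$$g_F(S)\le f_{\rm cover}(F\cup S).\tag{2}$$

**Lemma 1.** Every $S^*\subseteq\mathcal S$ has a subset $F$ with $|F|\le2\alpha$ and $g_F(S^*\setminus F)=f_{\rm cover}(S^*)$.

*Proof.* Let $F$ be the union of the sets $N_i(S^*,p_i^{-1}(a))$ over all $i$ and $a\in A_i$. Suppose that $B_d$ meets $S^*$ but not $F$. Then some chord $C_i(d)$ meets $(S^*\setminus F)\cap\mathcal S_i$. This chord contains no point of $A_i$, because by (1) it would then meet $F$. So it contains $p_i(t_d)$, and by (1) it meets $N_i(S^*\setminus F,t_d)$. Hence every demand point covered by $S^*$ is counted, and (2) gives equality. □

The next lemma extends the dynamic programs for one line of Kranakis et al. (2003) and Schöbel (2005).

**Lemma 2.** For given $F$, the problems $\max\{g_F(S):S\subseteq\mathcal S,\ |S|\le k\}$ can be solved for all $k$ in time $n^{O(m)}$.

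*Proof.* Sort candidates and demand points by time, with candidates first in case of ties. We build an acyclic graph with one layer before the first item and one after each item. A node stores a counter, which is $0$ in the first layer, and two entries for each $i$. The entry ${\rm last}_i$ is a processed candidate of $\mathcal S_i$ or "none". The entry ${\rm next}_i$ is an unprocessed candidate of $\mathcal S_i$ or "none".

At a demand point $d$, each node is joined to its copy in the next layer. The arc has weight $w_d$ if $B_d$ contains a stored candidate or a point of $F$. All other arcs of the graph have weight $0$.

At a candidate $s\in\mathcal S_i$, a node with ${\rm next}_i\ne s$ is joined to its copy. If ${\rm next}_i=s$, we set ${\rm last}_i=s$, increase the counter by one, and create one arc for each possible new value of ${\rm next}_i$.

The paths from the first to the last layer correspond one-to-one to the sets $S\subseteq\mathcal S$. On the path of $S$, the candidates stored at $d$ are $\bigcup_iN_i(S,t_d)$. So the path has weight $g_F(S)$ and final counter $|S|$. A layer has at most $(|\mathcal S|+1)^{2m+1}$ nodes, and a longest path computation proves the claim. □

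**Algorithm: Solving (BSL) from a sweep**

**Input:** An instance of (BSL) and a sweep with $\alpha$ anchors.

**Output:** All efficient points, with a set of stops for each.

**Step 1.** Compute the candidates and their times.

**Step 2.** Apply Lemma 2 to every $F\subseteq\mathcal S$ with $|F|\le2\alpha$.

**Step 3.** For each $k$, choose a pair $(F,S)$ with $|F|+|S|\le k$ that maximizes $g_F(S)$. Let $S^k=F\cup S$.

**Step 4.** Report $S^0$ and every $S^k$ with $f_{\rm cover}(S^k)>f_{\rm cover}(S^{k-1})$, together with their objective values.

**Corollary 1.** Given a sweep whose pointers can be inverted in polynomial time, the algorithm solves (BSL) in time $n^{O(m+\alpha)}$.

*Proof.* By Theorem 1 and Lemma 1, the maximum in Step 3 is at least ${\rm OPT}(k)$. By (2), $S^k$ is optimal. □

## 2. Parallel and concurrent lines

On a pencil no anchors are needed. For two parallel lines, the order used below also underlies the algorithm of Bhattacharya et al. (2015).

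**Theorem 2.** If $\mathcal T$ lies on a pencil of $m$ lines, then (BSL) with individual radii can be solved in time $n^{O(m)}$.

*Proof.* If the lines are parallel, take them to be horizontal. Let $p_i(t)$ be the point of $\ell_i$ with abscissa $t$, and let $t_d$ be the abscissa of $d$. Then $p_i(t_d)$ is the midpoint of $C_i(d)$ whenever this chord is nonempty.

If the lines meet in $o$, split them into $2m$ closed half-lines starting at $o$. For $t\geq 0$, let $p_i(t)$ be the point of the $i$-th half-line at distance $t$ from $o$. If $o\in B_d$, put $t_d=0$. Otherwise put

$$t_d=\sqrt{|d-o|^2-r_d^2}.$$

In this case the endpoints of any chord of $d$ have distances $s\le s'$ from $o$ with $ss'=t_d^2$, by the theorem on the power of a point. Hence $s\le t_d\le s'$. In all cases we have a sweep with $\alpha=0$, and Corollary 1 applies. □

Any two lines form a pencil. So (BSL) is polynomial on two lines at any angle.

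## 3. Arbitrary lines with a common radius

Now let $\ell_1,\dots,\ell_m$ be arbitrary lines, and scale the common radius to $1$. Let $\theta_{ij}\in[0,\pi/2]$ be the angle between $\ell_i$ and $\ell_j$.

Two lines at angle $\theta$ can be made independent of each other by $O(1/\theta)$ anchors. This is too many if $\theta$ is small, so nearly parallel lines have to be swept together. We shall move their pointers with an error proportional to $\theta$, which cancels the factor $1/\theta$. Both estimates come from the following lemma.

**Lemma 3.** Let the lines $\ell,\ell'$ meet at an angle $\theta\in(0,\pi/2]$, and let $\rho>0$. Consider finitely many unit disks that meet both lines. Suppose that for each disk the chord on $\ell$ has half-length at most $\rho$ and is at least as long as the chord on $\ell'$. Then some set of at most $8(1+2\rho/\sin\theta)$ points meets all the chords on $\ell$.

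*Proof.* For a finite family of closed intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint ones. We bound the latter.

Let $\ell$ be the $x$-axis, and let $\ell'$ pass through the origin with direction $(\cos\theta,\sin\theta)$. Consider a disk with center $(x,y)$ and chord $[x-a,x+a]$ on $\ell$. The signed distance of the center from $\ell'$ is $h=x\sin\theta-y\cos\theta$. By assumption,

$$1\ge|h|\ge|y|=\sqrt{1-a^2}\ge1-a^2 .$$

So there are signs $\sigma,\sigma'\in\{-1,1\}$ with $|y-\sigma|\le a^2$ and $|h-\sigma'|\le a^2$. Put

$$x_0=\frac{\sigma'+\sigma\cos\theta}{\sin\theta},\qquad u=|x-x_0|,\qquad \kappa=\sqrt{\frac{\sin\theta}{2}} .$$

From $x=(h+y\cos\theta)/\sin\theta$ we get $u\le2a^2/\sin\theta$, that is,

$$\kappa\sqrt u\le a\le\rho.\tag{3}$$

Divide the disks into eight classes according to $\sigma$, $\sigma'$ and whether $x\ge x_0$. Take two disks of one class with disjoint chords on $\ell$ and with $u_1\le u_2$. Then

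$$u_2-u_1>a_1+a_2\ge\kappa(\sqrt{u_1}+\sqrt{u_2}),$$

and hence $\sqrt{u_2}-\sqrt{u_1}>\kappa$. By (3), all values $\sqrt u$ lie in $[0,\rho/\kappa]$. So a class contains at most $1+\rho/\kappa^2$ pairwise disjoint chords. □

Next we decide which lines are swept together. We use a random shift in the manner of Hochbaum and Maass (1985).

**Lemma 4.** The lines can be partitioned into groups of cyclically consecutive directions such that

1. parallel lines belong to the same group,
2. $\tan\theta_{ij}\le1/(4m)$ for any two lines of one group, and
3. $\sum 1/\sin\theta_{ij}\le8m^3$, where the sum is over all ordered pairs of lines from different groups.

*Proof.* Cut the circle $\mathbb R/\pi\mathbb Z$ of directions into $16m$ equal half-open arcs with a uniformly random offset, and group the lines by arcs. The first property is clear. The second follows from $\tan(\pi/(16m))\le\tan(\pi/16)/m<1/(4m)$.

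Two lines at angle $\theta>0$ are separated with probability at most $16m\theta/\pi$, and $1/\sin\theta\le\pi/(2\theta)$. So each ordered pair contributes at most $8m$ to the expected sum. Some offset therefore has the third property. □

Within a group, the pointers of lines that are currently close to each other will be the projections of one common point. This point has to stay near the lines and has to move continuously when they approach or separate. Put $R=4m+1$.

**Lemma 5.** The lines of a group have piecewise linear pointers $p_i:\mathbb R\to\ell_i$, computable in polynomial time, with the following property. If $B_d$ meets the lines $\ell_i,\ell_j$ of the group and $p_j(t)$ is the midpoint of $C_j(d)$, then $p_i(t)$ is within distance $R\sin\theta_{ij}$ of the midpoint of $C_i(d)$.

*Proof.* Take one line of the group as the $x$-axis. Each line $\ell_i$ of the group is then the graph of an affine function $y_i$ with slope $b_i$, where $|b_i|\le1/(4m)$. Let

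$$U(t)=\bigcup_j\,[\,y_j(t)-2,\;y_j(t)+2\,],$$

where $j$ runs through the group. Let $\mu_i(t)$ be the length of $U(t)\cap(-\infty,y_i(t)]$, and define

$$Y_i(t)=y_i(t)-\mu_i(t),\qquad c_i(t)=(t,Y_i(t)).$$

Let $p_i(t)$ be the orthogonal projection of $c_i(t)$ onto $\ell_i$.

We first check that $p_i$ is a pointer. The number $\mu_i(t)$ is the length of the union of the intervals $[\min(y_j-2,y_i),\min(y_j+2,y_i)]$, evaluated at $t$. Their at most $2m$ endpoints move with speed at most $1/(4m)$. So $Y_i$ has Lipschitz constant at most $(2m+1)/(4m)<1$. The position of $p_i(t)$ on $\ell_i$ is an increasing affine function of $t+b_iY_i(t)$, which has slope at least $3/4$. Hence $p_i$ is a homeomorphism. It is piecewise linear, and its $O(m^2)$ breakpoints are among the crossings of the functions $y_j$ and $y_j\pm2$.

The points $c_i(t)$ have two properties.

(a) The distance from $c_i(t)$ to $\ell_i$ is at most $\mu_i(t)\le4m$.

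(b) If $|y_i(t)-y_j(t)|\le4$, then $c_i(t)=c_j(t)$. Indeed, the interval between $y_i(t)$ and $y_j(t)$ lies in $U(t)$, so $\mu_i(t)-\mu_j(t)=y_i(t)-y_j(t)$.

Now let $d=(x,y)$ and $t$ be as in the statement, and put $c=c_j(t)$. The points $c$ and $d$ have the same projection onto $\ell_j$. So $c-d$ is orthogonal to $\ell_j$, and $|c-d|\le R$ by (a). In particular $|t-x|\le R|b_j|\le5/4$.

Both lines meet $B_d$, so $y_i(x)$ and $y_j(x)$ differ from $y$ by at most $\sqrt{17/16}<3/2$. Therefore

$$|y_i(t)-y_j(t)|\le 3+\tfrac54\,|b_i-b_j|<4 .$$

By (b), $p_i(t)$ is the projection of the same point $c$ onto $\ell_i$. The midpoint of $C_i(d)$ is the projection of $d$ onto $\ell_i$. As $c-d$ is orthogonal to $\ell_j$, these two projections have distance $|c-d|\sin\theta_{ij}\le R\sin\theta_{ij}$. □

We can now prove the main algorithmic result.

**Theorem 3.** If $\mathcal T$ lies on $m$ lines and all demand points have the same radius, then (BSL) can be solved in time $n^{O(m^3)}$.

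*Proof.* Take the groups of Lemma 4 and, in each group, the pointers of Lemma 5. Discard demand points whose disks meet no line. For every other $d$, let $j(d)$ be the index of a shortest nonempty chord of $d$. Let $t_d$ be the time at which $p_{j(d)}$ passes the midpoint of this chord.

Call a nonempty chord $C_i(d)$ *missed* if it does not contain $p_i(t_d)$. Let $A_i$ be a smallest set meeting all missed chords on $\ell_i$. It is found by the greedy algorithm. This defines a sweep.

To bound $\alpha$, fix $i$ and $j$ and consider the missed chords $C_i(d)$ with $j(d)=j$.

- If $\theta_{ij}=0$, the two lines are in one group, and by Lemma 5 there is no such chord.
- If $\theta_{ij}>0$ and the lines are in one group, these chords have half-length less than $R\sin\theta_{ij}$, by Lemma 5. By Lemma 3 they need at most $8(1+2R)$ anchors.
- If the lines are in different groups, Lemma 3 with $\rho=1$ shows that they need at most $8+16/\sin\theta_{ij}$ anchors.

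Summing over all ordered pairs and using Lemma 4 gives

$$\alpha\le8m^2(1+2R)+128m^3\le216m^3 .$$

To find suitable groups, try the at most $2^m$ partitions into cyclically consecutive directions that have the first two properties of Lemma 4, and keep the sweep with the fewest anchors. The theorem follows from Corollary 1. □

**Corollary 2.** If $\mathcal T$ lies on $m$ lines and the radii take at most $q$ values, the largest being at most $\lambda$ times the smallest, then (BSL) can be solved in time $n^{O(q\lambda m^3)}$.

*Proof.* Scale the largest radius to $1$. The proof of Lemma 5 uses only $r_d\le1$. For disks of radius $r$, Lemma 3 gives the bound $8(1+2\rho/(r\sin\theta))$ by scaling. Apply it to each radius separately, with $\rho=R\sin\theta_{ij}$ within a group and $\rho=r$ between groups. □

## 4. A lower bound for parallel lines

Both hardness results start from *Grid Tiling with $\le$*.

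**(GT)** Given nonempty sets $P_{ij}\subseteq\{1,\dots,N\}^2$ for $1\le i,j\le K$, decide whether there are pairs $(a_{ij},b_{ij})\in P_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$ wherever these are defined.

**Theorem 4 (Marx and Sidiropoulos, 2014; see Cygan et al., 2015, Section 14.4.1).** (GT) is W[1]-hard with parameter $K$. Under ETH it cannot be solved in time $f(K)N^{o(K)}$ for any computable $f$.

The underlying reduction from Clique takes polynomial time and has polynomially bounded $N$. So (GT) is also NP-hard with $N$ given in unary.

We first express (GT) by clauses. Put $H=N^2$ and $Z=\{-H,\dots,H\}$. List $P_{ij}$, with repetitions, as $(a_{ij}(z),b_{ij}(z))$ for $z\in Z$. Each cell $(i,j)$ gets its own *upper* variables $x_1,\dots,x_4$ and *lower* variables $\bar x_1,\dots,\bar x_4$. Each pair of adjacent cells gets a *link* variable $y$. All variables range over $Z$. For every cell and every $z\in Z$ we impose the following clauses.

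**(C1)** $[u\ge z+1]\vee[v\le z]$, for $(u,v)=(x_h,x_{h+1})$ and $(u,v)=(\bar x_h,\bar x_{h+1})$, $h=1,2,3$.

**(C2)** $[x_1\le z-1]\vee[\bar x_1\le-z]$ and $[x_4\ge z+1]\vee[\bar x_4\ge-z]$.

**(C3)** $[u\ge z+1]\vee[v\le z-1]\vee\Lambda$, for each existing neighbor of the cell, as in the table.

| neighbor | $(u,v)$ | literal $\Lambda$ on the link to this neighbor |
|---|---|---|
| $(i+1,j)$ | $(x_3,x_4)$ | $[y\ge a_{ij}(z)]$ |
| $(i,j+1)$ | $(x_1,x_2)$ | $[y\ge b_{ij}(z)]$ |
| $(i-1,j)$ | $(\bar x_1,\bar x_2)$ | $[y\le a_{ij}(-z)]$ |
| $(i,j-1)$ | $(\bar x_3,\bar x_4)$ | $[y\le b_{ij}(-z)]$ |

**Lemma 6.** The clauses are satisfiable if and only if (GT) has a solution.

*Proof.* The clauses (C1) say that $x_1\ge\dots\ge x_4$ and $\bar x_1\ge\dots\ge\bar x_4$. The clauses (C2) say that $x_1+\bar x_1\le0\le x_4+\bar x_4$. Together they hold exactly if all upper variables of the cell have one value $z_{ij}$ and all lower variables have the value $-z_{ij}$. The clauses (C3) then say that $a_{ij}(z_{ij})\le y\le a_{i+1,j}(z_{i+1,j})$ for the link between $(i,j)$ and $(i+1,j)$, and likewise for $b$ on the other links. □

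Now we place the variables in the plane. *Row* $\nu$ is the horizontal line at height $8\nu$. For cell $(i,j)$ put $X=16(i-j)$.

- Its lower variables lie in row $3(i+j)$ and its upper variables in row $3(i+j)+1$. In both rows their *sites* have the abscissae $X-12$, $X-4$, $X+4$, $X+12$, in this order.
- Its links to $(i+1,j)$ and $(i,j+1)$ have their sites in row $3(i+j)+2$, at $X+8$ and $X-8$, respectively.

Fewer than $6K$ rows are used, and any two sites have distance at least $8$. In each clause (C3), the link lies in the row next to that of $u$ and $v$, at the abscissa midway between them.

Let $\eta=(CH)^{-2}$ for a large absolute integer constant $C$. Let $\beta(u)$ be the abscissa of the site of $u$ plus a shift. The shift is $0$ for links, and

$$\eta\bigl(2H+1+\tfrac34(-1)^h\bigr)\ \text{ for } x_h,\qquad \eta\bigl(-2H-1+\tfrac34(-1)^h\bigr)\ \text{ for }\bar x_h .$$

The *window* of $u$ is the closed interval in its row with midpoint $\beta(u)$ and half-length $\eta(H+\frac38)$. The point $\beta(u)+\eta z$ is the *value point* of $z\in Z$.

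The *threshold* of the literal $[u\ge z]$ is $\beta(u)+\eta(z-\frac14)$, and that of $[u\le z]$ is $\beta(u)+\eta(z+\frac14)$. A set *represents* $[u\ge z]$ if, within the window of $u$, it coincides with a half-line $[s,\infty)$, where $s$ is within $\eta/8$ of the threshold. For $[u\le z]$ we use $(-\infty,s]$ instead. A set represents a clause if it represents each of its literals and misses all other windows.

**Lemma 7.** Suppose that each clause is represented by a set. Then the clauses are satisfiable if and only if all these sets can be hit by choosing one point in each window.

*Proof.* The value points of a satisfying assignment hit all sets. Conversely, round each chosen point to a nearest value point. If a point of the window of $u$ lies in a set representing $[u\ge z]$, it is at least $\beta(u)+\eta(z-\frac38)$, so its rounded value is at least $z$. Literals $[u\le z]$ are symmetric. □

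**Lemma 8.** For each clause there is a disk of radius $5$ with the following properties.

1. It has distance at least $1$ from the windows of all variables not in the clause.
2. Its chords on the one or two rows of the clause have half-length at least $\eta$. Together they represent the clause, and they still do so if their endpoints are moved by at most $\eta/16$.

*Proof.* Up to translation and reflection in the coordinate axes, the sites of a clause lie on a circle of radius $5$ as follows.

| clause | sites | center | position of the center |
|---|---|---|---|
| (C1) | $(\pm4,0)$ | $(0,-3)$ | between the two rows of the cell |
| (C2) | $(0,0),(0,8)$ | $(-3,4)$ | left of $x_1$, or right of $x_4$ |
| (C3) | $(\pm4,0),(0,8)$ | $(0,3)$ | between the two rows of the clause |

Sites of upper and lower variables have abscissae congruent to $4$ modulo $8$, and sites of links have abscissae congruent to $8$ modulo $16$. It follows that in each case every other site has distance at least $\sqrt{41}>6$ from the center. Windows and thresholds are within $O(H\eta)$ of their sites, and we shall move the centers by $O(H\eta)$. For large $C$ this gives the first property.

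For (C1) and (C2), move the circle so that it passes through the two thresholds. This is possible with a displacement of $O(H\eta)$ because the two sites have distance $8<10$. For (C1), the chord runs from one threshold to the other. For (C2), both chords have half-length close to $3$. They extend from the thresholds to the left for the first clause and to the right for the second. So the second property holds.

Consider a clause (C3) with upper variables $u,v$ and $\Lambda=[y\ge a]$. The shifts were chosen so that the thresholds of $u$ and $v$ are $c-4$ and $c+4$, where

$$c=\beta(y)+\eta(2H+1+z)\ \ge\ \beta(y)+\eta(H+1).$$

The threshold of $\Lambda$ is $c-\rho$ for some $\rho$ with $\eta\le\rho\le6H\eta$. Put the center at abscissa $c$, at distance $\sqrt{25-\rho^2}$ below the row of $y$. The chord on this row is $[c-\rho,c+\rho]$, and it ends more than $\eta$ to the right of the window of $y$. The chord on the row of $u$ and $v$ has midpoint $c$ and half-length $4-O(\rho^2)$. Since $\rho^2\le36\eta/C^2$, its endpoints are within $\eta/16$ of the thresholds for large $C$. This gives the second property.

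For lower variables we have $c=\beta(y)+\eta(-2H-1+z)\le\beta(y)-\eta(H+1)$. The threshold of $\Lambda$ is $c+\rho$ with $\eta\le\rho\le6H\eta$, and the argument is symmetric. □

**Theorem 5.** (CSL) with a common radius, on networks of disjoint segments lying on $m$ parallel lines, is W[1]-hard with parameter $m$. Under ETH it cannot be solved in time $f(m)n^{o(m)}$ for any computable $f$.

*Proof.* Let $\mathcal T$ be the union of the windows, let $k$ be their number, and let $r=5$. As demand points take the midpoints of the windows and the centers from Lemma 8. Round the coordinates of these centers to multiples of $\eta^2/C$. This changes squared half-lengths by $O(\eta^2/C)$, and hence moves the relevant chord endpoints by $O(\eta/C)$. So the disks still represent the clauses.

The disk about the midpoint of a window contains that window and meets no other. Hence $k$ stops cover all these midpoints exactly if there is one stop in each window. By Lemmas 6 and 7, the instance is equivalent to (GT). It is built in polynomial time and has $m<6K$ and $n=O(K^2N^2)$. Now apply Theorem 4. □

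Under ETH, the exponent in Theorem 2 is therefore optimal up to a constant factor.

## 5. Three lines with individual radii

Consider a main line with two branches that leave it to opposite sides. Walk around this junction along circular arcs, each centered at the intersection of the two lines it joins. If both branches leave at the same point, the walk closes, as in Section 2. Otherwise it is a spiral, and we can use its successive crossings as the rows of Section 4. Similar spirals occur in fold-and-cut constructions (Demaine, Demaine, and Lubiw, 2000) and in layouts of leveled planar graphs (Bannister et al., 2019).

**Theorem 6.** Let $\mathcal L$ be a fixed finite set of lines with rational coefficients, and consider networks lying on $\mathcal L$ with individual radii.

1. If $\mathcal L$ is a pencil, (BSL) is solvable in polynomial time.
2. Otherwise (CSL), and hence (BSL), is NP-hard. This holds for networks that are the union of three segments, and also if stops are allowed everywhere on the lines of $\mathcal L$.

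*Proof.* The first part is Theorem 2. So let $\mathcal L$ not be a pencil. Two of its lines meet in a point $P$, and a third line $\ell''$ misses $P$. It crosses one of the first two, say $\ell$, in a point $Q\ne P$. Call the other one $\ell'$. Constants in this proof may depend on $\mathcal L$.

*The rows.* Put $\delta=|P-Q|$. Let $e_1=(P-Q)/\delta$ and $e_3=-e_1$. Let $e_0$ and $e_2$ be unit directions of $\ell'$ and $\ell''$ that point to opposite sides of $\ell$. Put $o_0=o_3=P$ and $o_1=o_2=Q$, and read the indices of $e$ and $o$ modulo $4$.

Let $\tau=C'K/\eta$ for a large constant $C'$, and let $T_\nu=\tau+\delta\lceil\nu/2\rceil$. Checking the four residues of $\nu$ shows that

$$o_{\nu+1}+T_{\nu+1}e_{\nu+1}=o_\nu+T_\nu e_{\nu+1}.\tag{4}$$

All windows and all chords of Lemma 8 have abscissae in $[-M,M]$, where $M=32K$. Let $\delta_0$ be the minimum of $\delta$ and the distances between distinct parallel lines of $\mathcal L$, and put $\varepsilon=\delta_0/(2M)$. Map row $\nu$ into the lines by

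$$\varphi_\nu(x)=o_\nu+(T_\nu+\varepsilon x)e_\nu,\qquad |x|\le M .$$

Each image has length at most $\delta$, and the image of row $\nu+4$ is that of row $\nu$ moved by $2\delta$ along the same line. Rows of different residues modulo $4$ have distance $\Omega(\tau)$. So the images are pairwise disjoint. We carry windows, value points and thresholds over by these maps. By (4),

$$\varphi_{\nu+1}(x)=o_\nu+(T_\nu+\varepsilon x)e_{\nu+1}.\tag{5}$$

*Small disks.* For each clause (C1), take its chord from Lemma 8. For each variable $u$, take the *forcing interval* with midpoint $\beta(u)$ and half-length $\eta(H+\frac14)$. For each of these intervals create the disk that has its image as a diameter. The radius is at most $5\varepsilon<\delta_0$, and lines of $\mathcal L$ that are not parallel to this diameter have distance $\Omega(\tau)$. So the disk meets the lines of $\mathcal L$ only in this diameter.

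*Large disks.* For a clause (C2) or (C3), Lemma 8 gives chords on two rows $\nu$ and $\nu+1$. They come from one disk, so they have the form $[c-\rho,c+\rho]$ and $[c-\rho',c+\rho']$ with $\eta\le\rho,\rho'\le5$. Put

$$s=T_\nu+\varepsilon c,\qquad s'=\sqrt{s^2-\varepsilon^2\rho^2+\varepsilon^2\rho'^2}.$$

The vectors $e_\nu$ and $e_{\nu+1}$ are linearly independent, so there is a unique vector $w$ with $\langle w,e_\nu\rangle=s$ and $\langle w,e_{\nu+1}\rangle=s'$. Create the disk $\{\xi:\Phi(\xi)\le0\}$, where

$$\Phi(\xi)=|\xi-o_\nu|^2-2\langle\xi-o_\nu,w\rangle+s^2-\varepsilon^2\rho^2 .$$

For all real $t$ we have

$$\Phi(o_\nu+te_\nu)=(t-s)^2-\varepsilon^2\rho^2,\qquad \Phi(o_\nu+te_{\nu+1})=(t-s')^2-\varepsilon^2\rho'^2 .$$

So the disk meets the line of row $\nu$ exactly in the image of the first chord. By (5), it meets the line of row $\nu+1$ in the image of the second chord, displaced by

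$$|s'-s|\le25\varepsilon^2/s\le\varepsilon\eta/32 .$$

One of these two lines is $\ell$. It remains to show that the disk misses the windows on the third of the lines $\ell,\ell',\ell''$. Let $e\in\{e_0,e_2\}$ be the direction of that line. Every point $\xi$ of these windows satisfies $\xi-o_\nu=\tau e+O(K)$. Define $w_0$ by $\langle w_0,e_\nu\rangle=\langle w_0,e_{\nu+1}\rangle=1$. Then $w=\tau w_0+O(K)$, and

$$\Phi(\xi)/\tau^2=2-2\langle e,w_0\rangle+O(K/\tau).$$

The unit vectors whose product with $w_0$ is at least $1$ form the shorter arc between $e_\nu$ and $e_{\nu+1}$. The vector $e$ points to the other side of $\ell$, so $\langle e,w_0\rangle<1$. Only four pairs $(e,w_0)$ occur. For large $C'$ we therefore have $\Phi(\xi)=\Omega(\tau^2)$, as required.

*The reduction.* All centers and radii are polynomially bounded in $K$ and $N$, and all chords used have half-length at least $\varepsilon\eta$. So we can round centers and radii to rationals with $O(\log(KN))$ bits while moving each of these chord endpoints by at most $\varepsilon\eta/32$ and keeping the disjointness properties above. In the coordinates of the rows, the total displacement is at most $\eta/16$. By Lemma 8, every clause is represented by its disk.

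Let $\mathcal T$ be any subset of the lines of $\mathcal L$ that contains the images of the rows. Three segments on $\ell$, $\ell'$ and $\ell''$ suffice. Let $k$ be the number of windows. The disk of a forcing interval contains all value points of its window and meets $\mathcal T$ only within that window. So a cover by $k$ stops has exactly one stop in each window and no others. By Lemma 7 it yields a satisfying assignment. Conversely, the value points of a satisfying assignment hit all disks. By Lemma 6, this is a polynomial reduction from (GT). □

These results settle the two questions of Bhattacharya et al. (2015) mentioned in the introduction, as far as polynomial solvability is concerned. The $k$-center problem on $\mathcal L$ asks for a set $S$ of at most $k$ points on the lines that minimizes $\max_d\omega_d\,{\rm dist}(d,S)$, for given weights $\omega_d>0$.

**Corollary 3.** The unweighted $k$-center problem on $m$ arbitrary lines is solvable in time $n^{O(m^3)}$. The weighted problem is solvable in time $n^{O(m)}$ on a pencil, and it is NP-hard on every other fixed finite set of rational lines.

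*Proof.* The optimum is at most $\rho$ exactly if (CSL) with radii $\rho/\omega_d$ has a solution. Here each line may be replaced by a segment containing all its chords. Hardness follows from Theorem 6 with $\omega_d=1/r_d$.

By Helly's theorem for intervals, the best value of a single center on a given line is determined by at most two of the points it serves. So the optimum is one of the $O(mn^2)$ numbers $\min_{s\in\ell_i}\max\{\omega_d|s-d|,\ \omega_{d'}|s-d'|\}$. The value $0$ is checked directly, and the others are tested with Theorem 3 or Theorem 2. □

## 6. Conclusion

With Euclidean distances and a common radius, the bicriteria stop location problem is polynomial on any fixed number of straight lines. With individual radii, and unless P = NP, it is polynomial on a fixed set of rational lines exactly if they form a pencil. An exact crossing of tracks is therefore tractable, while a staggered junction is not.

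Two questions remain. For a common radius and arbitrary lines, the best exponent is $O(m^3)$ and, under ETH, not $o(m)$, and we have not closed this gap. Moreover, Lemma 3 uses the curvature of the Euclidean disk, so we do not know whether Theorem 3 holds for every norm.

## References

Bannister, M.J., W.E. Devanny, V. Dujmović, D. Eppstein, and D.R. Wood (2019). "Track Layouts, Layered Path Decompositions, and Leveled Planarity." *Algorithmica* 81, 1561–1583.

Bhattacharya, B., A. Ćustić, S. Das, Y. Higashikawa, T. Kameda, and N. Katoh (2015). "Geometric k-Center Problems with Centers Constrained to Two Lines." arXiv:1512.07533.

Cygan, M., F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh (2015). *Parameterized Algorithms*. Springer.

Demaine, E.D., M.L. Demaine, and A. Lubiw (2000). "Folding and Cutting Paper." In *Discrete and Computational Geometry (JCDCG 1998)*, Lecture Notes in Computer Science 1763. Springer.

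Hochbaum, D.S. and W. Maass (1985). "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI." *Journal of the ACM* 32, 130–136.

Kranakis, E., P. Penna, K. Schlude, D.S. Taylor, and P. Widmayer (2003). "Improving Customer Proximity to Railway Stations." In *Algorithms and Complexity (CIAC 2003)*, Lecture Notes in Computer Science 2653. Springer.

Liu, P. and D. Lu (2014). "A Fast 25/6-Approximation for the Minimum Unit Disk Cover Problem." arXiv:1406.3838.

Mammana, M.F., S. Mecke, and D. Wagner (2004). "The Station Location Problem on Two Intersecting Lines." *Electronic Notes in Theoretical Computer Science* 92, 52–64.

Marx, D. and A. Sidiropoulos (2014). "The Limited Blessing of Low Dimensionality: When 1−1/d Is the Best Possible Exponent for d-Dimensional Geometric Problems." In *Proceedings of the 30th Symposium on Computational Geometry*, 67–76.

Schöbel, A. (2005). "Locating Stops Along Bus or Railway Lines—A Bicriteria Problem." *Annals of Operations Research* 136, 211–227.

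Schöbel, A., H.W. Hamacher, A. Liebers, and D. Wagner (2002). "The Continuous Stop Location Problem in Public Transportation." Report in Wirtschaftsmathematik 81, Universität Kaiserslautern.
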